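\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\yd}{\operatorname{yield}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Rep}{\operatorname{Rep}}

\title{Marginal inference queries in Hidden Markov Models\\ beyond context-free constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a language in a Hidden Markov Model (HMM) is the probability that the first $L$ emitted symbols form a word of the language. Marzouk and de la Higuera gave a fully polynomial randomized approximation scheme (FPRAS) for polynomially ambiguous context-free grammars (CFGs), and recent counting algorithms cover all CFGs. We give an FPRAS for grammars of arbitrary ambiguity that accept a word only when one of its derivation trees passes a further test. A single property of the test suffices: among any $r+1$ subtrees, one can efficiently find a subtree that is never the only one to succeed, whatever the surrounding tree. The running time is polynomial in $r$. The result covers thresholds on the cost or probability of the best parse, non-vanishing of multilinear attributes of any dimension over the rationals or modulo an integer, and non-membership in permutation groups. Such languages can require CFGs, and even DNNF circuits, of exponential size.
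\end{abstract}

When an HMM serves as a model of text or of the inputs of a program, one often wants the probability that its output meets a structural constraint. Marzouk and de la Higuera \cite{MH22} call this the likelihood problem. They solve it exactly for unambiguous CFGs and prove it NP-hard at ambiguity two. Their main theorem is an FPRAS for CFGs of polynomial ambiguity. Many constraints, however, ask for more than the existence of a parse. A broad-coverage probabilistic grammar parses nearly every sentence, and the informative event is that some parse has probability at least $\theta$. For a recursive program, the informative event may be that some run on the given input violates a numerical assertion. In both cases a word is accepted when \emph{some derivation tree passes a test}, and the quantity tested has exponentially many possible values.

With the uniform HMM, the likelihood problem becomes the problem of counting words. Approximate counting under polynomial ambiguity was studied by Bertoni, Goldwurm and Santini \cite{BGS00}. For unrestricted ambiguity, Gore et al.\ \cite{GJKSM97} gave a quasi-polynomial scheme, and Arenas et al.\ \cite{ACJR21} gave an FPRAS for finite automata. Meel and de Colnet \cite{MC26} then obtained an FPRAS for all CFGs and for circuits in decomposable negation normal form (DNNF). Much faster schemes are due to Sun and Meel \cite{SM26b} and to Vatsa and Eiers \cite{VE26}, who also treat weighted counting. Sun and Meel \cite{SM26a} treat finite automata under HMMs. Since hidden states can be written into the letters of a CFG, we regard the likelihood problem for plain CFGs as settled by these works.

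These schemes rely on the fact that two subtrees with the same root and span can be exchanged without affecting acceptance. A test on the tree destroys this property. Schemes are known for some tests on the word itself, such as knapsack constraints \cite{GKM10} and non-vanishing of sparse polynomials over a fixed finite field \cite{GK91}. In those problems there is no hidden tree to quantify over.

We show that exchangeability can be replaced by a much weaker property. It is enough to be able to discard one subtree out of any $r+1$ without losing a way to complete them to an accepted tree. This is the step on which \emph{decision} algorithms based on representative families are built \cite{BCKN15,FLPS16}. Our main result, Theorem~\ref{thm:main}, turns any such step into an FPRAS for the likelihood, with overhead polynomial in $r$. Plain CFGs are the case of the trivial test, where $r=1$. To our knowledge, no FPRAS was known for ambiguous grammars with any of the three tests named in the abstract. The gain is in scope: on plain CFGs our algorithm is slower than those of \cite{SM26b,VE26}.

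Several ingredients are borrowed. Bottom-up sampling along canonical derivations, and the use of subtree replacement to bound correlations, come from \cite{MC26}. Unbiased weights whose second moment loses one factor per node of a fixed tree appear in \cite{SM26b,VE26}. Judging an item by its largest possible share of a sum is sensitivity sampling \cite{LS10}, and repeatedly halving the items that have many disjoint witnesses is familiar from graph sparsification \cite{Kou14}. Brakensiek and Guruswami \cite{BG25} showed that redundancy governs the existence of sparsifiers for constraint systems. A counting version of representative families for set disjointness is given in \cite{LSZ21}. What we add is an efficient way to derive sampling certificates from the bare discarding step, together with a variance bound that needs only these certificates.

Section~\ref{sec:desc} describes the grammars and the models. Section~\ref{sec:est} gives the estimator and its analysis. Section~\ref{sec:main} shows that our constraints cannot be compiled into small CFGs and that three nearby variants are intractable, and then states the FPRAS.

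\section{Algebraic descriptions of filtered CFGs and HMMs}\label{sec:desc}

Throughout, $\Sigma$ is a finite alphabet, $[n]=\{1,\dots,n\}$, and the length $L\geq 1$ is given in unary. Costs, moduli and entries of vectors and matrices are written in binary.

\subsection{Context-free grammars with filters}

Let $G$ be a CFG in Chomsky normal form with start symbol $S$ and $|G|$ rules, each of the form $X\to YZ$ or $X\to\sigma$. We assume that every non-terminal has a rule. No bound is placed on ambiguity.

A \emph{cell} is a triple $q=(X,i,j)$, where $X$ is a non-terminal and $0\leq i<j\leq L$. Its length is $j-i$. We write $\cT_q$ for the set of derivation trees with root $X$ whose yield occupies the positions $i+1,\dots,j$. The trees of the cell $q_*=(S,0,L)$ are called \emph{complete}. Each non-terminal node of a tree determines a cell, which is said to \emph{occur} in the tree. Different nodes have different spans, so exactly $2L-1$ cells occur in a complete tree. If $q$ occurs in $T$, then $T|_q$ is the subtree at that node. Deleting this subtree from a complete tree leaves a \emph{context} $c$ of $q$. For $t\in\cT_q$, we write $c[t]$ for the complete tree obtained by filling the hole with $t$.

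\begin{definition}
A \emph{filter} is a map $\chi:\cT_{q_*}\to\{0,1\}$. The language of the filtered grammar is
\[
L_{G,\chi}=\{\yd(T): T\in\cT_{q_*},\ \chi(T)=1\}\subseteq\Sigma^L .
\]
\end{definition}

The constant filter $1$ gives the words of length $L$ generated by $G$. We shall apply our result to three families of filters.

\medskip\noindent$\bullet$ \textbf{Budget filters.} Every rule has a rational cost, and $\cost(t)$ is the sum of the costs of the rules applied in $t$. If the costs are positive, one may use their product instead. A complete tree passes when $\cost(T)\leq B$, for a given rational $B$. With inverse rule probabilities as costs, $L_{G,\chi}$ is the set of words whose best parse has probability at least $1/B$.

\medskip\noindent$\bullet$ \textbf{Linear filters.} Let $\mathbb K$ be $\mathbb Q$ or $\mathbb Z/m\mathbb Z$, with $m\geq2$. Every terminal rule carries a vector of $\mathbb K^d$. Every binary rule carries a bilinear map $\mathbb K^d\times\mathbb K^d\to\mathbb K^d$, given as a tensor. Evaluating a tree from the leaves upward gives $\val(t)\in\mathbb K^d$. A complete tree passes when $\lambda^{\top}\val(T)\neq0$, for a given $\lambda\in\mathbb K^d$.

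This is the evaluation of trees used in the algebraic representation of \cite{MH22}, with arbitrary entries in place of $0$ and $1$. For example, $\val(t)$ can be the matrix describing the effect of a run of a recursive program with affine assignments, and the test can say that an affine assertion fails at the end. M\"uller-Olm and Seidl \cite{MS04,MS07} use linear spans to decide whether such a run exists. The likelihood is the probability that a random input admits one.

\medskip\noindent$\bullet$ \textbf{Group filters.} Every terminal rule carries a permutation of $[h]$, and $\val(t)$ is the product of these permutations from left to right. A complete tree passes when $\val(T)\notin H$, for a subgroup $H$ given by generators.

\medskip
The next definition lets us treat the filter and the probabilistic model together.

\begin{definition}
A \emph{score} is a map $\varphi:\cT_{q_*}\to\mathbb Q_{\geq0}$ such that any two trees with the same yield and with nonzero values have the same value. Let $r,\kappa\geq1$ be integers. An \emph{$(r,\kappa)$-pruner} for $\varphi$ is a deterministic procedure that receives a cell $q$ and a set $D\subseteq\cT_q$ of $r+1$ trees, and returns $t\in D$ such that
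\begin{equation}\label{eq:prune}
\varphi(c[t])\leq\kappa\sum_{t'\in D\setminus\{t\}}\varphi(c[t'])\qquad\text{for every context $c$ of $q$.}
\end{equation}
An $(r,1)$-pruner is also called an $r$-pruner.
\end{definition}

Every filter is a score. For a filter, \eqref{eq:prune} says only that each context in which $t$ passes also lets another member of $D$ pass. It gives no information on how many contexts or words are accepted.

\subsection{Hidden Markov Models}

An HMM $A$ with $n'$ states consists of a rational probability vector $\pi$ and non-negative rational $n'\times n'$ matrices $A_\sigma$, $\sigma\in\Sigma$, whose sum is stochastic. Put $A_w=A_{w_1}\cdots A_{w_{|w|}}$ and $f_A(w)=\pi^{\top}A_w\mathbf 1$. The likelihood we want is
\[
f_A(L_{G,\chi})=\sum_{w\in L_{G,\chi}}f_A(w).
\]
We write $|A|$ for the bit length of $A$, so every nonzero entry of a matrix $A_\sigma$ is at least $2^{-|A|}$.

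\begin{theorem}\label{thm:hmm}
If a filter $\chi$ has an $r$-pruner, then the score $\varphi(T)=f_A(\yd(T))\,\chi(T)$ has an $(r',2)$-pruner, where $r'=r\,n'^2(|A|L+1)$. The new pruner uses polynomially many bit operations and calls to the given one.
\end{theorem}

The proof is in Appendix~\ref{app:hmm}.

\section{The likelihood problem for scores with a pruner}\label{sec:est}

Fix a score $\varphi$ with an $(r,\kappa)$-pruner. For $w\in\Sigma^L$, let $F(w)$ be the largest score of a complete tree with yield $w$, or $0$ if there is no such tree. We shall estimate
\[
Z=\sum_{w\in\Sigma^L}F(w).
\]
For the score of Theorem~\ref{thm:hmm}, $Z$ is the likelihood.

We cannot select one tree for each cell and factor, because two trees with the same yield may succeed in different contexts. We select up to $r$ trees instead. Order trees lexicographically by their encodings. For a cell $q=(X,i,j)$ and a word $x\in\Sigma^{j-i}$, define $\Rep(q,x)$ by induction on the length.
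\begin{itemize}
\item If $j-i=1$, it consists of the tree $X\to x$ when this rule exists, and is empty otherwise.
\item If $j-i>1$, consider all rules $X\to YZ$ and all $i<k<j$, and write $x=x'x''$ with $|x'|=k-i$. Collect the trees with root $X$, left subtree in $\Rep((Y,i,k),x')$ and right subtree in $\Rep((Z,k,j),x'')$. While more than $r$ trees remain, apply the pruner to the first $r+1$ and delete the tree it returns. The remaining trees form $\Rep(q,x)$.
\end{itemize}
Call $t\in\cT_q$ \emph{retained} if $t\in\Rep(q,\yd(t))$. This notion involves no randomness. Subtrees of retained trees are retained, and a cell has at most $r$ retained trees with any given yield.

\begin{lemma}\label{lem:rep}
Let $c$ be a context of $q$, and let $t\in\cT_q$ satisfy $\varphi(c[t])>0$. Then $\varphi(c[t'])>0$ for some $t'\in\Rep(q,\yd(t))$.
\end{lemma}

\begin{proof}
At length one, take $t'=t$. Otherwise, apply the induction hypothesis to the left subtree of $t$, with the rest of $c[t]$ as its context. Then apply it to the right subtree in the resulting complete tree. This gives one of the trees collected in the definition of $\Rep(q,\yd(t))$, with positive score in $c$. By \eqref{eq:prune}, a deletion never removes the last tree with positive score in $c$.
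\end{proof}

If $F(w)>0$, let $T_w$ be the first tree of positive score in $\Rep(q_*,w)$. It exists by Lemma~\ref{lem:rep}, and $\varphi(T_w)=F(w)$ by the definition of a score.

A tree returned by the pruner can still carry a constant fraction of the total score in some context, so deleting it at random would be too costly. The next lemma finds a tree whose share is small in all contexts at once.

\begin{lemma}\label{lem:light}
Let $N\geq1$ be an integer, let $P\geq(r+1)\kappa N$ be prime, and let $D\subseteq\cT_q$ have $(r+1)P$ elements. With $P^2$ calls to the pruner, one can find $t\in D$ such that
\[
\varphi(c[t])\leq\frac1N\sum_{t'\in D}\varphi(c[t'])\qquad\text{for every context $c$ of $q$.}
\]
\end{lemma}

\begin{proof}
Identify $D$ with $\{0,\dots,r\}\times\mathbb Z/P\mathbb Z$. For $u,v\in\mathbb Z/P\mathbb Z$, consider the line $\{(k,u+kv):0\leq k\leq r\}$. There are $P^2$ lines, each with $r+1$ points. Two lines share at most one point, because $P$ is a prime larger than $r$.

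Call the pruner on every line. Some point $t$ is returned at least $P^2/((r+1)P)\geq\kappa N$ times. The lines on which it is returned are disjoint apart from $t$. Summing \eqref{eq:prune} over $\kappa N$ of them gives $\kappa N\varphi(c[t])\leq\kappa\sum_{t'\in D}\varphi(c[t'])$.
\end{proof}

Let $\eta\in(0,1]$ be rational. For an integer $J\geq1$, put
\[
N=\lceil 4rJL/\eta\rceil,\qquad P=\text{the least prime}\geq(r+1)\kappa N,\qquad M=(r+1)P,\qquad K=2JLM .
\]
Choose the least $J$ with $2^J\geq|G|LK^2$. Bertrand's postulate gives $K=O(r^3\kappa J^2L^2/\eta)$. Hence $J=O(\log(2|G|Lr\kappa/\eta))$, and all these parameters are polynomially bounded.

Algorithm~\ref{alg} keeps, for each cell $q$, a list $\cL_q$ of distinct retained trees with positive integer weights. It shortens each list in $J$ rounds.

\begin{algorithm}[ht]
\caption{Score-Likelihood}\label{alg}
\begin{algorithmic}[1]
\Require $G$, $L$, $\eta$, and a score $\varphi$ with an $(r,\kappa)$-pruner
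\Ensure an estimate $\widehat Z$ of $Z$
\For{each cell $q$, in order of non-decreasing length}
  \If{$q$ has length one}
    \State $\cL_q\gets\cT_q$, with $W(t)=1$ for each tree
  \Else
    \State $\cL_q\gets$ the retained $t\in\cT_q$ whose two subtrees $t_1,t_2$ lie in the lists of their cells
    \State $W(t)\gets W(t_1)W(t_2)$ for each such $t$
  \EndIf
  \For{$J$ rounds}
    \State unmark all trees of $\cL_q$
    \While{$\cL_q$ contains $M$ unmarked trees of equal weight}
      \State apply Lemma~\ref{lem:light} to $M$ such trees and mark the tree it finds
    \EndWhile
    \State split the marked trees into pairs, leaving at most one unpaired
    \For{each pair, using an independent fair coin}
      \State delete one of its two trees and double the weight of the other
    \EndFor
  \EndFor
\EndFor
\State \Return $\widehat Z=\sum W(T)\varphi(T)$, over the $T\in\cL_{q_*}$ with $\varphi(T)>0$ and $T=T_{\yd(T)}$
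\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:est}
The output of Algorithm~\ref{alg} satisfies $\E[\widehat Z]=Z$ and $\E[\widehat Z^2]\leq(1+\eta)Z^2$.
\end{theorem}

\begin{proof}
Number the rounds of the whole execution $1,\dots,e$, and let $q_\tau$ be the cell of round $\tau$. This schedule is deterministic. Write $\E_\tau$ for expectation conditional on everything that precedes the coin tosses of round $\tau$. In particular, the pairs of that round are fixed under $\E_\tau$.

\emph{Weights of arbitrary trees.} For every $t\in\cT_{q_\tau}$, define $\xi_\tau(t)$ to be $0$ if round $\tau$ deletes $t$, to be $2$ if it doubles the weight of $t$, and to be $1$ otherwise. The last case includes all trees outside the list. Different pairs use independent coins, and the two multipliers within a pair have product zero. Thus, for all $t,u\in\cT_{q_\tau}$,
\begin{equation}\label{eq:xi}
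\E_\tau[\xi_\tau(t)]=1,\qquad
\E_\tau[\xi_\tau(u)\xi_\tau(t)]\leq1+\mathbf 1[\,t=u\text{ and $u$ is paired in round }\tau\,].
\end{equation}
For any tree $t$ of any cell, retained or not, put
\[
\omega_\tau(t)=\prod_{\substack{\tau'\leq\tau\\ q_{\tau'}\text{ occurs in }t}}\xi_{\tau'}(t|_{q_{\tau'}}).
\]
Then $\omega_0(t)=1$, and $\E[\omega_\tau(t)]=1$ by \eqref{eq:xi}.

If $t\in\cT_{q_\tau}$ is retained, its weight in the algorithm is $\omega_{\tau-1}(t)$ before round $\tau$ and $\omega_\tau(t)$ after it, where absence from the list counts as weight zero. This follows by induction: the two subtrees of $t$ are retained, their final weights are multiplied when the list is formed, and each round at the cell of $t$ multiplies the weight by its $\xi(t)$. Consequently
\begin{equation}\label{eq:out}
\widehat Z=\sum_{w:F(w)>0}F(w)\,\omega_e(T_w),
\end{equation}
and $\E[\widehat Z]=Z$.

\emph{A stronger statement.} For a deterministic function $a:\cT_{q_*}\to\mathbb R_{\geq0}$, define
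\[
\|a\|=\max_{w\in\Sigma^L}\ \sum_{T:\,\yd(T)=w}a(T),\qquad
Y_\tau(a)=\sum_{T\in\cT_{q_*}}a(T)\,\varphi(T)\,\omega_\tau(T).
\]
Fix a complete tree $U$, and let $\nu_\tau$ be the number of rounds up to $\tau$ whose cell occurs in $U$. We claim that, for every $\tau$ and every $a$,
\begin{equation}\label{eq:claim}
\E[\omega_\tau(U)\,Y_\tau(a)]\leq(1+r/N)^{\nu_\tau}\,\|a\|\,Z .
\end{equation}
For $\tau=0$ this holds because $\varphi(T)\leq F(\yd(T))$.

Let $\tau\geq1$ and $q=q_\tau$. If $q$ does not occur in $U$, then \eqref{eq:xi} gives $\E_\tau[\omega_\tau(U)Y_\tau(a)]=\omega_{\tau-1}(U)Y_{\tau-1}(a)$, and the induction hypothesis applies.

Suppose that $q$ occurs in $U$, and let $u=U|_q$. By \eqref{eq:xi},
\begin{equation}\label{eq:step}
\E_\tau[\omega_\tau(U)Y_\tau(a)]\leq\omega_{\tau-1}(U)\bigl(Y_{\tau-1}(a)+\Delta\bigr),
\end{equation}
where, with $c$ ranging over the contexts of $q$,
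\[
\Delta=\mathbf 1[u\text{ is paired in round }\tau]\sum_c a(c[u])\,\varphi(c[u])\,\omega_{\tau-1}(c[u]).
\]
If $u$ is paired, it was found by Lemma~\ref{lem:light} in a set of retained trees that all have the same weight as $u$. Hence, for every $c$,
\[
\varphi(c[u])\,\omega_{\tau-1}(u)\leq\frac1N\sum_{\substack{t\in\cT_q\\ t\text{ retained}}}\varphi(c[t])\,\omega_{\tau-1}(t).
\]
The proper ancestors of the hole of $c$ have longer cells than $q$, so none of their rounds has taken place. Therefore $\omega_{\tau-1}(c[t])=\gamma_c\,\omega_{\tau-1}(t)$ for all $t\in\cT_q$. Here $\gamma_c$ is the product of $\omega_{\tau-1}$ over the subtrees hanging off the path from the root to the hole, and it does not depend on $t$. Multiply the last inequality by $a(c[u])\gamma_c$ and sum over $c$. We obtain $\Delta\leq Y_{\tau-1}(b)$, where
\[
b(T)=\begin{cases}a(c[u])/N&\text{if $T=c[t]$ for a context $c$ of $q$ and a retained $t\in\cT_q$,}\\0&\text{otherwise.}\end{cases}
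\]
The same bound holds when $u$ is not paired, since then $\Delta=0$. The function $b$ is well defined because $q$ occurs at most once in $T$. It is deterministic, as it depends only on $a$, $q$ and $u$.

To bound $\|b\|$, fix $w\in\Sigma^L$ and write $w=w'xw''$, where $x$ occupies the span of $q$. If $c[t]$ has yield $w$ and $t$ is retained, then $t\in\Rep(q,x)$, which leaves at most $r$ choices for $t$. For the contexts $c$ concerned, the trees $c[u]$ are distinct and all have the yield $w'\yd(u)w''$. So their values under $a$ sum to at most $\|a\|$, and $\|b\|\leq(r/N)\|a\|$.

The right side of \eqref{eq:step} is thus at most $\omega_{\tau-1}(U)Y_{\tau-1}(a+b)$, with $\|a+b\|\leq(1+r/N)\|a\|$. Taking expectations and applying the induction hypothesis to $a+b$ proves \eqref{eq:claim}.

\emph{The second moment.} Let $a$ be the indicator function of $\{T_w:F(w)>0\}$. Then $\|a\|\leq1$ and $Y_e(a)=\widehat Z$. Since $\nu_e=J(2L-1)$, every complete tree $U$ satisfies
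\begin{equation}\label{eq:planted}
\E[\omega_e(U)\,\widehat Z]\leq\exp(2JLr/N)\,Z\leq\exp(\eta/2)\,Z\leq(1+\eta)Z .
\end{equation}
Take $U=T_w$, multiply by $F(w)$ and sum over $w$. By \eqref{eq:out}, this gives $\E[\widehat Z^2]\leq(1+\eta)Z^2$.
\end{proof}

\noindent$\bullet$ \textbf{Complexity.} A weight is a product of at most $J(2L-1)$ factors equal to $1$ or $2$. So weights have at most $2JL$ bits and take at most $2JL$ values. In each round, at most $M-1$ trees of each weight stay unmarked, and at most $2JL(M-1)+1\leq K$ trees stay unpaired. A round therefore turns a list of size $s$ into one of size at most $(s+K)/2$.

Suppose that all finished lists have at most $K$ trees. The next list is built from at most $|G|LK^2\leq2^J$ candidates. After $J$ rounds its size is less than $K+1$. By induction, every finished list has at most $K$ trees, on every execution.

To test whether a candidate is retained, or whether it equals $T_w$, we compute the sets $\Rep$ on the factors of its yield. This takes at most $|G|L^3r^2$ calls to the pruner, since every call deletes one collected tree. Marking a tree takes $P^2$ calls. There are at most $|G|L^2$ cells. Hence the numbers of pruner calls and of evaluations of $\varphi$ are polynomial in $|G|,L,r,\kappa$ and $1/\eta$. The remaining work is polynomial in these quantities and in the bit length of the values of $\varphi$.

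\medskip\noindent$\bullet$ \textbf{Note.} As in \cite{VE26}, the last list also gives a sampler. Assume $Z>0$. Output $w$ with probability $F(w)\omega_e(T_w)/\widehat Z$, and report failure if $\widehat Z=0$. For $F(w)>0$, the Cauchy--Schwarz inequality gives
\[
1=\E[\omega_e(T_w)]^2\leq\E[\omega_e(T_w)/\widehat Z]\cdot\E[\omega_e(T_w)\widehat Z],
\]
with $0/0$ read as $0$. By \eqref{eq:planted}, each $w$ is output with probability at least $F(w)/((1+\eta)Z)$. The output is therefore within total variation distance $\eta$ of the distribution $F/Z$.

\section{The likelihood problem of filtered CFGs in HMMs}\label{sec:main}

\subsection{The hardness of removing the filter or strengthening the test}

One might try to absorb a filter into the non-terminals and then run a known scheme for CFGs or DNNF circuits. The first part of the next theorem shows that this can cost exponential size. The second part shows that the form of the tests in Section~\ref{sec:desc} matters.

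\begin{theorem}\label{thm:hard}
\leavevmode
\begin{enumerate}
\item For infinitely many $L$, there are a grammar $G$ with $O(L)$ rules and a linear filter $\chi$ of dimension $L+2$ over $\mathbb Z/2\mathbb Z$ with the following property. Every DNNF circuit for $L_{G,\chi}\subseteq\{0,1\}^L$, and every CFG whose words of length $L$ form $L_{G,\chi}$, has size $2^{\Omega(L)}$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the likelihood has no FPRAS if the test $\neq0$ of rational linear filters is replaced by $=0$ or by $>0$, or if two budgets are imposed together. This holds even for unambiguous grammars and the uniform HMM.
\end{enumerate}
\end{theorem}

Both parts follow by standard methods, a rectangle bound and a reduction from Subset Sum. The proofs are in Appendix~\ref{app:hard}.

\subsection{The likelihood problem of filtered CFGs admits an FPRAS}

An \emph{$\epsilon$-approximation} of $Z\geq0$ is a random output that lies in $[(1-\epsilon)Z,(1+\epsilon)Z]$ with probability greater than $3/4$. An FPRAS computes one, for any given $\epsilon\in(0,1)$, in time polynomial in the input size and $1/\epsilon$.

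\begin{theorem}[Main theorem]\label{thm:main}
Let $G$ be a CFG of arbitrary ambiguity, let $A$ be an HMM, and let $L\geq1$.
\begin{enumerate}
\item For every filter $\chi$ with an $r$-pruner, one can compute an $\epsilon$-approximation of $f_A(L_{G,\chi})$. On every execution, the numbers of bit operations, pruner calls and evaluations of $\chi$ are polynomial in $|G|,|A|,L,r$ and $1/\epsilon$.
\item There is an FPRAS for $f_A(L_{G,\chi})$ when $\chi$ is a budget filter, a linear filter, a group filter, or the conjunction of a budget filter with a filter of either other kind. The filter is part of the input.
\item Without a filter, the model may have negative entries. Given $G$, $L$ and a weighted automaton $g(w)=\alpha^{\top}C_{w_1}\cdots C_{w_L}\beta$ with arbitrary rational entries, there is an FPRAS for the sum of $|g(w)|$ over the words of length $L$ generated by $G$.
\end{enumerate}
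\end{theorem}

The proof, in Appendix~\ref{app:main}, averages independent runs of Algorithm~\ref{alg} and constructs the required pruners.

The constant filter has a $1$-pruner, which returns either of its two trees. Part~1 therefore contains the FPRAS of \cite{MH22} and its extension to all CFGs. By Theorem~\ref{thm:hard}, part~2 covers languages that have no polynomial-size description in the formalisms of \cite{MC26,SM26b,VE26}. Part~3 applies to general observable operator models, and also to $g=f_A-f_{A'}$. In the latter case, when $G$ generates all words, the sum is twice the total variation distance between the two HMMs at length $L$. Bhattacharyya et al.\ \cite{BCFM26} give an FPRAS for that distance, in the setting of weighted tree automata on a common tree.

\section*{Conclusion}

Whenever redundant subtrees can be discarded efficiently until polynomially many remain, the likelihood of a filtered grammar in an HMM admits an FPRAS. Neither a bound on ambiguity nor a small finite-state description of the constraint is needed. The polynomial we obtain has high degree, and we have not tried to reduce it. Our linear filters allow cancellation inside the evaluation of one tree, but not between trees of different shapes. We leave open whether there is an FPRAS for the set of words whose signed derivation weights have a nonzero sum.

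\appendix

\section{Proof of Theorem \ref{thm:hmm}}\label{app:hmm}

The map $\varphi$ is a score, since its nonzero values depend only on the yield. Write $A_t$ for $A_{\yd(t)}$. This matrix is substochastic, and each of its nonzero entries is at least a product of at most $L$ nonzero entries of the matrices $A_\sigma$. So its nonzero entries lie in $[2^{-|A|L},1]$.

Let $D\subseteq\cT_q$ have $r'+1$ elements, and fix a pair of states $(k,l)$. Mark for this pair all $t\in D$ with $A_t[k,l]=0$. Divide the other trees into $|A|L+1$ classes, according to which interval $(2^{-p-1},2^{-p}]$, $0\leq p\leq|A|L$, contains $A_t[k,l]$. While a class contains $r+1$ unmarked trees, apply the pruner of $\chi$ to them and mark the tree it returns. Entries within a class differ by a factor less than two. Hence every tree $t$ marked for $(k,l)$ satisfies
\begin{equation}\label{eq:kl}
A_t[k,l]\,\chi(c[t])\leq2\sum_{t'\in D\setminus\{t\}}A_{t'}[k,l]\,\chi(c[t'])\qquad\text{for every context $c$ of $q$.}
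\end{equation}

Carry out this marking separately for each of the $n'^2$ pairs. Each pair leaves at most $r(|A|L+1)$ trees unmarked. Since $|D|>r'$, some tree $t$ is marked for all pairs, and we return it.

Let a context $c$ have the word $w'$ to the left of its hole and the word $w''$ to the right. For every $s\in\cT_q$,
\[
\varphi(c[s])=\sum_{k,l}(\pi^{\top}A_{w'})[k]\;(A_{w''}\mathbf 1)[l]\;A_s[k,l]\,\chi(c[s]).
\]
The first two factors are non-negative and do not depend on $s$. Multiplying \eqref{eq:kl} by them and summing over $(k,l)$ gives \eqref{eq:prune} with $\kappa=2$. The procedure makes at most $n'^2(r'+1)$ calls, and the entries of the matrices $A_t$ have polynomial bit length.\qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Both parts use the grammar with start symbol $X_1$ and rules
\[
X_k\to Y_kX_{k+1},\quad Y_k\to0\mid1\quad(1\leq k<L),\qquad X_L\to0\mid1 .
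\]
It gives each word of $\{0,1\}^L$ exactly one derivation tree.

\medskip\noindent(1) Bounded-degree expanders exist \cite{HLW06}. In particular, there are constants $d_0$ and $\delta>0$ such that, for infinitely many $L$, some graph $([L],E)$ of maximum degree $d_0$ has at least $\delta L$ edges across every partition with both sides of size at least $L/3$. Call such a partition balanced. Let
\[
Q(w)=\sum_{\{i,j\}\in E}w_iw_j \pmod 2 .
\]
Give the subtree at $Y_k$ the value $(1,w_k,0,\dots,0)$. Give the subtree at $X_k$ the value $(1,0,\dots,0,w_k,\dots,w_L,s_k)$, where $s_k$ is the part of $Q(w)$ contributed by edges inside $\{k,\dots,L\}$. Since
\[
s_k=1\cdot s_{k+1}+w_k\sum_{j>k,\ \{k,j\}\in E}w_j,
\]
the value at $X_k$ is a bilinear function of the values of its children. Testing the last coordinate gives a linear filter of dimension $L+2$ with language $Q^{-1}(1)$. This language has at least $2^{L-2}$ words, because $Q$ remains non-constant after fixing all letters except those at the two ends of an edge.

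We use the following theorem of Bova et al.\ \cite{BCMS16}. The set of models of a DNNF circuit of size $s$ is a union of at most $s$ rectangles, where a rectangle is a product set with respect to some balanced partition of the variables.

Consider a rectangle contained in $Q^{-1}(1)$. Among the edges crossing its partition, greedily choose an induced matching. Each choice excludes at most $2d_0^2$ edges, so the matching has size $\ell\geq\delta L/(2d_0^2)$. Fix the $L-2\ell$ letters outside the matching. What remains of the rectangle is a product $V\times V'\subseteq\{0,1\}^\ell\times\{0,1\}^\ell$, and $Q$ becomes $\langle x,y\rangle+\mu(x)+\mu'(y)$ with $\mu,\mu'$ affine. The matrix $((-1)^{\langle x,y\rangle})_{x,y}$ has operator norm $2^{\ell/2}$. As $Q$ is constant on $V\times V'$,
\[
|V||V'|=\Bigl|\sum_{x\in V,\,y\in V'}(-1)^{\langle x,y\rangle+\mu(x)+\mu'(y)}\Bigr|\leq2^{\ell/2}\sqrt{|V||V'|}.
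\]
Thus $|V||V'|\leq2^\ell$, and the whole rectangle has at most $2^{L-\ell}$ words. It follows that $s\geq2^{\ell-2}=2^{\Omega(L)}$.

A CFG $G'$ in Chomsky normal form gives a DNNF circuit of size $O(|G'|L^3)$ for its words of length $L$. The circuit has one disjunction for each cell, and one conjunction for each binary rule, span and split point. So the lower bound also holds for CFGs.

\medskip\noindent(2) Take a Subset Sum instance with integers $a_1,\dots,a_L$ and target $B$. For a subtree, let $s$ be the sum of $a_kw_k$ over its span. The vector $(1,s,s^2)$ is a bilinear function of the corresponding vectors of the children. At the root, both $s-B$ and $1-(s-B)^2$ are linear in this vector. The test $s-B=0$, the test $1-(s-B)^2>0$, and the pair of budgets $s\leq B$ and $-s\leq-B$ each accept exactly the solutions of the instance. Under the uniform HMM, the likelihood is therefore positive if and only if a solution exists. A $\frac12$-approximation decides this with bounded error.\qed

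\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For any score with a pruner, run Algorithm~\ref{alg} independently $\lceil5/\epsilon^2\rceil$ times with $\eta=1$, and return the mean. If $Z=0$, every run returns $0$. Otherwise, by Theorem~\ref{thm:est}, the mean has expectation $Z$ and variance at most $\epsilon^2Z^2/5$. Chebyshev's inequality bounds the failure probability by $1/5$. In view of the complexity analysis in Section~\ref{sec:est}, it remains to supply a score and a pruner in each case.

\medskip\noindent(1) Use the score and the pruner of Theorem~\ref{thm:hmm}. Here $F(w)=f_A(w)$ for $w\in L_{G,\chi}$ and $F(w)=0$ otherwise, so $Z=f_A(L_{G,\chi})$.

\medskip\noindent(2) All these filters can be evaluated in polynomial time. Over $\mathbb Q$, an entry of $\val(t)$ is a sum of at most $d^{2L}$ products, each of at most $2L-1$ input numbers. Putting the input over a common denominator shows that this entry has polynomial bit length.

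A missing budget can be replaced by the budget with all costs and bound equal to zero. A budget alone is its conjunction with a one-dimensional linear filter of constant value $1$. By part~1, it therefore suffices to construct pruners for the two kinds of conjunction.

Sort the given trees as $t_0,\dots,t_r$ by non-decreasing cost. If $c[t_k]$ meets the budget, then so does $c[t_j]$ for every $j<k$. It is thus enough to find $k$ such that, whenever $c[t_k]$ passes the linear or group test, some $c[t_j]$ with $j<k$ passes it too.

\emph{Linear filters.} Take $r=d$ over $\mathbb Q$, and $r=d\lceil\log_2m\rceil$ over $\mathbb Z/m\mathbb Z$. Return the first $t_k$ whose value lies in the $\mathbb K$-span of the earlier values, the span of the empty set being $\{0\}$. Over $\mathbb Q$, such a tree exists by dimension. Over $\mathbb Z/m\mathbb Z$, each value outside the current span at least doubles its cardinality, and $2^{r+1}>m^d$, so again such a tree exists. Membership in the span is decided in polynomial time. Over $\mathbb Q$ one uses Gaussian elimination. Modulo $m$ one solves a linear system over the integers, which takes polynomial time \cite{KB79}.

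For a fixed context $c$, bilinearity along the path from the hole to the root gives a $\mathbb K$-linear form $\lambda_c$ with $\lambda^{\top}\val(c[t])=\lambda_c(\val(t))$ for all $t$. If $\lambda_c$ vanishes on $\val(t_0),\dots,\val(t_{k-1})$, it vanishes on $\val(t_k)$, as required.

\emph{Group filters.} Take $r=h^2$ and write $g_j=\val(t_j)$. Return $t_k$ for the first $k\geq1$ such that $g_0^{-1}g_k$ lies in the group generated by the elements $g_0^{-1}g_j$ with $j<k$. Each failure at least doubles the order of this group, and $2^r>h!$, so such a $k$ exists. Membership in a permutation group given by generators is decidable in polynomial time \cite{FHL80}.

A context $c$ determines permutations $x,y$ with $\val(c[t])=x\val(t)y$ for all $t$. Suppose that $xg_jy\in H$ for all $j<k$. Then
\[
y^{-1}(g_0^{-1}g_j)y=(xg_0y)^{-1}(xg_jy)\in H\qquad(j<k).
\]
By the choice of $k$, also $y^{-1}(g_0^{-1}g_k)y\in H$. Multiplying on the left by $xg_0y$ gives $xg_ky\in H$, as required.

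\medskip\noindent(3) Let the matrices $C_\sigma$ have dimension $d$, and take the score $\varphi(T)=|g(\yd(T))|$. Then $Z$ is the required sum. Given a set $D$ of $d^2+1$ trees, compute a non-trivial rational dependence
\[
\sum_{t\in D}\mu_t\,C_{\yd(t)}=0,
\]
where $C_x$ is the product of the matrices along $x$. Return a tree $t$ with $|\mu_t|$ largest. For any context $c$, multiply the dependence on the left and on the right by the vectors of the prefix and the suffix of $c$. This gives $\sum_{t'\in D}\mu_{t'}\,g(\yd(c[t']))=0$, and hence
\[
\varphi(c[t])\leq\sum_{t'\in D\setminus\{t\}}\frac{|\mu_{t'}|}{|\mu_t|}\,\varphi(c[t'])\leq\sum_{t'\in D\setminus\{t\}}\varphi(c[t']).
\]
This is a $d^2$-pruner that runs in polynomial time.\qed

\end{document}
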